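\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\st}{{\text{s.t.}}}
\newcommand{\e}{{\mathbb{E}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\Dind}{D_{\mathrm{ind}}}
\newcommand{\Doff}{D_{\mathrm{off}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{The Real-Time Rate-Distortion-Deception Tradeoff for Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-distortion-deception theory asks for a reconstruction that is close to the source but is distributed like a different target. It was developed for memoryless sources that the encoder sees in full. We solve the problem when the source and the target have memory and the reconstruction must be produced in real time. Both are zero-mean stationary vector Gaussian processes with arbitrary continuous positive definite spectra. Distortion is the mean squared error, deception is the Kullback-Leibler divergence rate between entire processes, and coding is causal in time over many independent parallel streams. We find the exact tradeoff among rate, common randomness, delay, distortion and deception. We show that it equals the offline tradeoff of the worst source that has the same causal part. For a scalar Gauss-Markov source and zero delay, the solution is explicit for every such target. Under perfect deception, three limiting regimes are governed by the $L^1$, $L^2$ and $L^\infty$ distances from one function to a Hardy space.
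\end{abstract}

\section{Introduction}
Rate-distortion theory gives the number of bits needed to describe a source within a given fidelity \cite{shannon}. Rate-distortion-perception theory also asks that the reconstruction be distributed like the source \cite{blau}. Akkoc, Liyanaarachchi, Ulukus and Yener \cite{rdd} replace the source distribution in this constraint by a \emph{target} distribution, and call the result the rate-distortion-deception (RDD) function. Their motivating example is a sender who misrepresents its statistics so that a receiver, which monitors the incoming samples, keeps providing a service.

For memoryless sources, coding with a prescribed output distribution is well studied. \cite{saldi} finds the tradeoff between rate and common randomness, and \cite{liu} relates the problem to optimal transport. \cite{wagner,xie} evaluate the tradeoff for scalar Gaussians. \cite{chen} treats Gaussian vectors with commuting covariances, and \cite{wang} treats perception for Gaussian vectors with limited common randomness. These works and \cite{rdd} leave out two features of the motivating example.
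\begin{itemize}
\item \emph{Memory:} A receiver can test the correlation between samples. The reconstruction must then resemble the target as a process, and matching marginals is not enough.
\item \emph{Real time:} The sender must release each sample before it sees the future of the source. What it has released then restricts what it can plausibly release next.
\end{itemize}
Together, they change the problem qualitatively. We will exhibit targets that can be imitated offline with almost no distortion, while a zero-delay imitation is almost useless at every rate.

Real-time compression under a distortion constraint alone goes back to \cite{gorbunov}. We use its standard operational model, sequential coding \cite{viswanathan,tatikonda}. For Gaussian sources, \cite{derpich} reduces the problem to a convex program over causal filters, and \cite{tanaka} to a semidefinite program. With perception, \cite{salehkalaibar} studies the joint law of a fixed number of frames, and \cite{stavrou} solves the scalar Gauss-Markov case under a conditional criterion. Neither has a separate target. Without a rate constraint, perfect real-time deception is a causal transport problem \cite{backhoff}. Its bicausal version for Gaussians is solved by matching the innovations of the two processes \cite{gunasingam}, and stealthy attacks on estimators are also built from innovations \cite{guo}. To our knowledge, the stationary real-time tradeoff with a constraint on the law of the whole process was not known, even for a Gauss-Markov source that is its own target.

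Our contributions are as follows. All concern Gaussian processes with continuous positive definite spectra, squared error, and sequential coding over many parallel streams. We characterize the achievable region over all nonlinear and time-varying codes (Theorem~\ref{thm:main}). We reduce it to a family of offline problems (Theorem~\ref{thm:dual}). We solve it explicitly for a scalar Gauss-Markov source with zero delay (Theorem~\ref{thm:markov}). Finally, for perfect deception, we find the real-time distortion cutoff and the low-rate behavior for general spectra and any delay (Theorem~\ref{thm:norms}).

\section{Problem Formulation}
Logarithms are natural, $z=e^{-i\omega}$ is the unit delay, and $\int F$ denotes the average of $F$ over $\omega\in[-\pi,\pi]$. Filters and spectra are $M\times M$ matrix functions $F=\sum_kF_kz^k$ with real coefficients. We write $\langle F,G\rangle=\int\tr(F^*G)$ and $\|F\|^2=\langle F,F\rangle$. The Hardy space $H^2$ consists of the \emph{causal} functions in $L^2$, those with $F_k=0$ for $k<0$. Its orthogonal complement is $H^2_\perp$.

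The source $X_t$ and the target $Y_t$ are zero-mean stationary Gaussian processes in $\mathbb{R}^M$. Their spectral densities $S_X$ and $S_Y$ are continuous and positive definite. Factor them as $S_X=AA^*$ and $S_Y=BB^*$, where $A$, $B$ and their inverses are causal and bounded \cite{wiener}. Then $X_t=\sum_{k\geq0}A_kW_{t-k}$, where the innovations $W_t$ are i.i.d.\ $\mathcal{N}(0,I)$, and $W_{-\infty}^t$ and $X_{-\infty}^t$ determine each other. For an integer delay $\Delta\geq0$, let $A_\Delta=z^\Delta A$.

A \emph{frame} $\bX_t$ holds the time-$t$ samples of $\ell$ independent copies of the source. At each time $t=1,\ldots,n$, the encoder sends a message and the decoder outputs a frame,
\begin{align}
J_t=f_t(\bX_{-\infty}^t,U,E)\in\mathcal{J},\qquad \hX_t=g_t(J^t,U,E').
\end{align}
Here, $U\in\mathcal{U}$ is the common randomness, and $E$ and $E'$ are private randomness. These three variables and the source are independent.

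\begin{definition}
The tuple $(R,R_c,D,P)$ is achievable with delay $\Delta$ if, for every $\epsilon>0$, there are codes with arbitrarily large $n$, each with some $\ell$, such that
\begin{align}
\frac{\ln|\mathcal{J}|}{\ell}\leq R+\epsilon,\qquad \frac{\ln|\mathcal{U}|}{n\ell}&\leq R_c+\epsilon,\\
\frac{1}{n\ell}\sum_{t=1}^n\e|\bX_{t-\Delta}-\hX_t|^2&\leq D+\epsilon,\\
\frac{1}{n\ell}D_{KL}(P_{\hX^n}\|P_{\mathbf{Y}^n})&\leq P+\epsilon.\label{eqn:deception}
\end{align}
\end{definition}

We take $R,R_c,P\geq0$ and $R<\infty$. We allow $R_c=\infty$ and $P=\infty$, and a constraint with an infinite right side is dropped. The divergence in \eqref{eqn:deception} is between the joint laws of all $n\ell$ samples, with $\mathbf{Y}^n$ made of $\ell$ independent copies of the target.

To describe the achievable region, call a tuple $(\Gamma,G,S,N)$ of integrable matrix functions \emph{admissible} if, almost everywhere,
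\begin{align}
\begin{bmatrix}\Gamma&G^*\\ G&S-N\end{bmatrix}\succeq0,\qquad \Gamma\preceq I,\qquad N\succeq0.\label{eqn:lmi}
\end{align}
These conditions imply $GG^*\preceq S$. Define
\begin{align}
\kappa(S,N)=\frac12\int\left[\tr(S_Y^{-1}S)-M-\ln\det(S_Y^{-1}N)\right].
\end{align}
An admissible tuple is \emph{feasible} if
\begin{align}
-\frac12\int\ln\det(I-\Gamma)&\leq R,\label{eqn:c1}\\
\kappa(S,S)&\leq P,\label{eqn:c2}\\
\kappa(S,N)&\leq P+R+R_c.\label{eqn:c3}
\end{align}
We define the real-time RDD function, in distortion form, as
\begin{align}
D_\Delta(R,R_c,P)=\min\ &\int\tr(S_X+S)-2\langle A_\Delta,G\rangle\nonumber\\
\st\ \ &(\Gamma,G,S,N)\text{ feasible},\ G\in H^2.\label{eqn:program}
\end{align}

\begin{remark}
In this program, $G$ is the filter from the innovations to the reconstruction, and $S$ is the spectrum of the reconstruction. $\Gamma$ is the spectrum of the part of the innovations that the messages describe, and $N$ is the spectrum of the noise added by the decoder. Although the encoder and the decoder must each be causal, the program constrains only their cascade $G$.
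\end{remark}

\begin{lemma}\label{lem:closed}
The set of feasible tuples is nonempty and convex. Suppose admissible tuples $(\Gamma^{(j)},G^{(j)},S^{(j)},N^{(j)})$ have bounded $\int\tr S^{(j)}$ and violate \eqref{eqn:c1}--\eqref{eqn:c3} by amounts that tend to zero. Then there is a feasible tuple such that, along a subsequence, $G^{(j)}\to G$ weakly in $L^2$ and $\lim\int\tr S^{(j)}\geq\int\tr S$.
\end{lemma}

Lemma~\ref{lem:closed} is proved in Appendix~\ref{app:closed}. The objective in \eqref{eqn:program} is at least $((\int\tr S)^{1/2}-\|A\|)^2$, and $H^2$ is weakly closed. Hence the lemma shows that the minimum is attained.

\begin{theorem}\label{thm:main}
The tuple $(R,R_c,D,P)$ is achievable with delay $\Delta$ if and only if $D\geq D_\Delta(R,R_c,P)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The converse holds for every $\ell$. Achievability uses $\ell\to\infty$, and we do not claim equality for a single stream at finite rate.

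Next, we isolate the cost of real-time operation. For $F\in L^2$, define the \emph{offline} program, which has no causality constraint, as
\begin{align}
\Doff[F]=\min_{\text{feasible}}\ \|F\|^2+\int\tr S-2\langle F,G\rangle .
\end{align}
In this program, different frequencies interact only through the three scalar constraints \eqref{eqn:c1}--\eqref{eqn:c3}.

\begin{theorem}\label{thm:dual}
For all $R$, $R_c$, $P$ and $\Delta$,
\begin{align}
D_\Delta(R,R_c,P)=\sup_{h\in H^2_\perp}\left\{\Doff[A_\Delta+h]-\|h\|^2\right\}.\label{eqn:dual}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:dual}. The function $h$ adds a combination of future innovations to the source. This raises the distortion of every real-time code by exactly $\|h\|^2$, so each $h$ gives a lower bound. The theorem says that these bounds are tight. Multipliers for causality play a similar role in Gaussian feedback capacity \cite{kim} and in causal transport \cite{backhoff}. The following sections evaluate $D_\Delta$.

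\section{Gauss-Markov Source}
Let $M=1$, $\Delta=0$ and $X_t=aX_{t-1}+\alpha W_t$, with $|a|<1$ and $\alpha>0$. The variance is $\sigma_X^2=\alpha^2/(1-a^2)$. The target spectrum is any continuous positive $S_Y$, with variance $\sigma_Y^2$. Define
\begin{align}
p_a=\frac{S_X}{\sigma_X^2}=\frac{1-a^2}{|1-az|^2},\qquad \theta(r)=\frac{e^{2r}-1}{e^{2r}-a^2},
\end{align}
with $\theta(\infty)=1$.

\begin{theorem}\label{thm:markov}
Let $P<\infty$, and write $R_S=R+R_c+P-\kappa(S,S)$. Then $D_0(R,R_c,P)$ is the minimum of
\begin{align}
\sigma_X^2+\int S-2\alpha\sqrt{\theta(R)\theta(R_S)}\,\exp\left(\frac12\int p_a\ln S\right)\label{eqn:markov}
\end{align}
over spectra $S$ with $\kappa(S,S)\leq P$. It is attained by
\begin{align}
S=\frac{w+uS_X}{w+vS_Y}\,S_Y\label{eqn:family}
\end{align}
for some constants $u,v,w\geq0$.
\end{theorem}

\emph{Proof:} We first show that, for $0<r<\infty$ and $0\leq\Gamma\leq1$,
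\begin{align}
\max\left\{\int p_a\ln\Gamma:\ -\frac12\int\ln(1-\Gamma)\leq r\right\}=\ln\theta(r).\label{eqn:poisson}
\end{align}
Put $b=ae^{-2r}$ and $c=(e^{2r}-1)(1-ab)$, so that $|1-az|^2+c=e^{2r}|1-bz|^2$. The function $\Gamma_r=ce^{-2r}|1-bz|^{-2}$ maximizes $c|1-az|^{-2}\ln\Gamma+\ln(1-\Gamma)$ pointwise. It meets the constraint with equality, since $\int\ln|1-az|=\int\ln|1-bz|=0$. Hence it is optimal. As $p_a$ is the Poisson kernel at $a$, we have $\int p_a\ln|1-bz|=\ln(1-ab)$, and \eqref{eqn:poisson} follows. With $\Gamma_0=0$ and $\Gamma_\infty=1$, it also holds for $r=0$ and $r=\infty$.

Now take a feasible tuple with $G\in H^2$. Since $A=\alpha/(1-az)$, we have $\langle A,G\rangle=\alpha G(a)$. Let $\Lambda=1-N/S$. Then \eqref{eqn:lmi} gives $|G|^2\leq\Gamma\Lambda S$, and \eqref{eqn:c3} reads $-\frac12\int\ln(1-\Lambda)\leq R_S$. Every $G\in H^2$ satisfies
\begin{align}
\ln|G(a)|\leq\int p_a\ln|G|,
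\end{align}
with equality for outer functions \cite{duren}. Applying \eqref{eqn:poisson} to $\Gamma$ and to $\Lambda$ shows that the objective is at least \eqref{eqn:markov}. For a given $S$, equality holds when $\Gamma=\Gamma_R$, $\Lambda=\Gamma_{R_S}$, and $G$ is the outer function with modulus $\sqrt{\Gamma\Lambda S}$ and $G(a)>0$. If $R=0$, we take $G=0$.

Finally, let $S^\star$ be a minimizer. No spectrum strictly lowers all three of the convex functionals $\int S$, $-\int S_X\ln S$ and $\kappa(S,S)$, because it would strictly lower \eqref{eqn:markov}. By separation in $\mathbb{R}^3$, there are $u,v,w\geq0$, not all zero, such that $S^\star$ minimizes
\begin{align}
\int\left[(v+w/S_Y)S-(w+uS_X)\ln S\right].
\end{align}
If $w=0$, rescaling $S^\star$ shows that $u,v>0$. In all cases, pointwise minimization gives \eqref{eqn:family}. \hfill$\blacksquare$

We now look at the regions of the deception budget.

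\subsubsection{Region 1. Classical Sequential Rate-Distortion}
By Jensen's inequality, $\exp(\int p_a\ln S)\leq\int S/(1-a^2)$, with equality when $S$ is proportional to $S_X$. Hence, as $P\to\infty$, the distortion tends to $\sigma_X^2(1-\theta(R))=\alpha^2/(e^{2R}-a^2)$. This is the known sequential distortion-rate function \cite{tatikonda}.

\subsubsection{Region 2. Perfect Deception}
If $P=0$, then $S=S_Y$ and
\begin{align}
D_0=\sigma_X^2+\sigma_Y^2-2\alpha|B(a)|\sqrt{\theta(R)\,\theta(R+R_c)}.\label{eqn:closed}
\end{align}
The target enters only through its variance and the single number $|B(a)|$. For a Gauss-Markov target with coefficient $a'$,
\begin{align}
\alpha|B(a)|=\sigma_X\sigma_Y\frac{\sqrt{(1-a^2)(1-a'^2)}}{1-aa'}.
\end{align}
The case $a=a'=0$ is the formula of \cite{wagner,xie}. The case $S_Y=S_X$ solves stationary real-time coding of this source with perfect perception. There, $R_c=0$ gives exactly twice the distortion of Region~1.

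\subsubsection{Region 3. The RDD Tradeoff Regime}
For $0<P<\infty$, it remains to choose the two ratios $u:v:w$ in \eqref{eqn:family}. The part $\kappa(S,S)$ of the budget pays for reshaping the spectrum, and the rest substitutes for common randomness. The optimal description spectrum $\Gamma_R$ is the same for every target, every $P$ and every $R_c$.

\begin{remark}
Let $S_Y=S_Xe^{-\phi}$, where $\phi\geq0$ is a continuous even function supported on a band of relative width $\delta$. Let $\delta\to0$ while $\int\phi\to\infty$. The noncausal filter $e^{-\phi/2}$ turns the source into the target with distortion at most $\delta\max S_X$, which tends to zero. However, $B(a)\to0$. Thus \eqref{eqn:closed} tends to $2\sigma_X^2$ uniformly in $R$ and $R_c$, as for a reconstruction that ignores the source.
\end{remark}

\section{Vector Gaussian Source with Memory}
We return to general $M$, $S_X$, $S_Y$ and $\Delta$, and take $P=0$. Define
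\begin{align}
C=z^\Delta B^*A,\qquad \Dind=\int\tr(S_X+S_Y).
\end{align}
For $F\in L^2$ with singular values $\sigma_i(F)$ at each frequency, let
\begin{align}
\rho(F)=\sup\int\sum_{i=1}^M\sigma_i(F)\sqrt{(1-e^{-2r_i})(1-e^{-2r_i'})}.\label{eqn:rho}
\end{align}
The supremum is over nonnegative even functions $r_i,r_i'$ of $\omega$ with $\int\sum_ir_i\leq R$ and $\int\sum_ir_i'\leq R+R_c$. Also define the distances
\begin{align}
d_1&=\inf_{h\in H^2_\perp}\int\sum_i\sigma_i(C+h),\\
d_2&=\inf_{h\in H^2_\perp}\|C+h\|=\Big(\sum_{k\geq0}\tr C_k^TC_k\Big)^{1/2},\\
d_\infty&=\inf_{h\in H^2_\perp}\operatorname*{ess\,sup}\max_i\sigma_i(C+h).
\end{align}
By the Nehari--Page theorem \cite{peller}, $d_\infty$ is the operator norm of the block Hankel matrix $[C_{j+k}]_{j,k\geq0}$.

\begin{theorem}\label{thm:norms}
Under perfect deception,
\begin{align}
D_\Delta(R,R_c,0)=\Dind-2\inf_{h\in H^2_\perp}\rho(C+h).\label{eqn:perfect}
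\end{align}
Moreover, $\Dind-D_\Delta(R,R_c,0)$ equals
\begin{align}
&2d_1+o(1), &&R\to\infty,\ \text{any }R_c,\label{eqn:r1}\\
&2\sqrt{2R}\,d_2+o(\sqrt R), &&R\to0,\ R_c=\infty,\label{eqn:r2}\\
&4R\,d_\infty+o(R), &&R\to0,\ R_c=0.\label{eqn:r3}
\end{align}
\end{theorem}

We prove \eqref{eqn:perfect} first, and then treat the three regions. The constraint $\kappa(S,S)\leq0$ forces $S=S_Y$. Put $\Theta=B^{-1}G$ and $\Lambda=I-B^{-1}N(B^*)^{-1}$. Feasibility becomes \eqref{eqn:c1}, $\Gamma\preceq I$, $\Lambda\preceq I$, and
\begin{align}
\begin{bmatrix}\Gamma&\Theta^*\\ \Theta&\Lambda\end{bmatrix}\succeq0,\quad -\frac12\int\ln\det(I-\Lambda)\leq R+R_c.\label{eqn:theta}
\end{align}
Since $\Theta$ is causal exactly when $G$ is,
\begin{align}
D_\Delta(R,R_c,0)=\Dind-2\max_{\Theta\in H^2\text{ feasible}}\langle C,\Theta\rangle.\label{eqn:primal}
\end{align}

Without causality, the maximum of $\langle F,\Theta\rangle$ is $\rho(F)$. To see this, take a measurable singular value decomposition $F=\sum_i\sigma_iu_iv_i^*$, conjugate symmetric in $\omega$. Set $v_i^*\Gamma v_i=1-e^{-2r_i}$ and $u_i^*\Lambda u_i=1-e^{-2r_i'}$. By Hadamard's inequality, $r_i$ and $r_i'$ satisfy the budgets in \eqref{eqn:rho}. By \eqref{eqn:theta}, $|u_i^*\Theta v_i|$ is at most the square root in \eqref{eqn:rho}. Equality holds when $\Gamma$, $\Lambda$ and $\Theta$ are suitably chosen diagonal matrices in these bases. Therefore,
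\begin{align}
\Doff[F]=\|F\|^2+\int\tr S_Y-2\rho(B^*F).
\end{align}
Multiplication by $B^*$ maps $H^2_\perp$ onto itself, so Theorem~\ref{thm:dual} gives \eqref{eqn:perfect}.

\subsubsection{Region 1. The Cutoff}
Every feasible $\Theta$ is a contraction at almost every frequency. Conversely, if $\Theta$ is a causal contraction, then $(1-\delta)\Theta$ is feasible for large $R$, with $\Gamma=\Lambda=(1-\delta)I$. Hence the limit of \eqref{eqn:primal} is the value of the program with \eqref{eqn:c1} and \eqref{eqn:c3} dropped. The proofs of Theorem~\ref{thm:dual} and \eqref{eqn:perfect} apply to that program, with $\rho(F)=\int\sum_i\sigma_i(F)$. This proves \eqref{eqn:r1}. No rate gives a distortion below $\Dind-2d_1$, which is the real-time counterpart of the cutoff observed in \cite{rdd}.

\subsubsection{Region 2. Low Rate, Unlimited Common Randomness}
We have $\Theta^*\Theta\preceq\Gamma$ and $\tr\Gamma\leq-\ln\det(I-\Gamma)$. Thus $\|\Theta\|^2\leq2R$, and $\langle C,\Theta\rangle\leq\sqrt{2R}\,d_2$ for causal $\Theta$. Conversely, let $\Theta'$ be a causal polynomial with $\|\Theta'\|=1$. The choice $\Theta=\sqrt t\,\Theta'$, $\Gamma=\Theta^*\Theta$, $\Lambda=I$ needs rate $t/2+O(t^2)$. Since $\langle C,\Theta'\rangle$ can be arbitrarily close to $d_2$, \eqref{eqn:r2} follows.

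\subsubsection{Region 3. Low Rate, Zero Common Randomness Rate}
The square root in \eqref{eqn:rho} is at most $r_i+r_i'$. Hence $\inf_h\rho(C+h)\leq2Rd_\infty$. Conversely, let $u(z)$ and $v(z)$ be causal vector polynomials of unit norm, and take
\begin{align}
\Theta=t\,uv^T,\qquad \Gamma=t\,\bar vv^T,\qquad \Lambda=t\,uu^*.
\end{align}
This is feasible at rate $t/2+O(t^2)$, and $\langle C,\Theta\rangle=t\sum_{j,k}u_j^TC_{j+k}v_k$. The supremum of this sum is $d_\infty$, which proves \eqref{eqn:r3}. \hfill$\blacksquare$

\begin{remark}
For an i.i.d.\ source and target with $\Delta=0$, $C=\Sigma_Y^{1/2}\Sigma_X^{1/2}$ is constant. By concavity, constant allocations are optimal in \eqref{eqn:rho}, and they give a causal $\Theta$. The distortion is then $\Dind-2\rho(C)$, whether or not the covariances commute.
\end{remark}

\section{Moving Average Source}
Let $X_t=W_t+bW_{t-1}$ be scalar, with $0<|b|<1$ and $\Delta=0$. This source shows that two features of the Gauss-Markov solution do not hold in general.

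First, let the target be i.i.d.\ $\mathcal{N}(0,1)$, so that $C=1+bz$. By Region~1 above, $d_1$ is the maximum of $\Theta_0+b\Theta_1$ over causal contractions. The Schwarz--Pick lemma gives $|\Theta_1|\leq1-\Theta_0^2$, with equality for the all-pass filters $(\Theta_0\pm z)/(1\pm\Theta_0z)$. Hence
\begin{align}
d_1=\begin{cases}1,&|b|\leq1/2,\\ |b|+1/(4|b|),&|b|>1/2.\end{cases}
\end{align}
Matching the innovations corresponds to $\Theta=\pm1$. By \eqref{eqn:closed}, it attains the cutoff for every Gauss-Markov source. Here it does so only for $|b|\leq1/2$. As $|b|\to1$, it gives distortion $1$, while the best all-pass filter gives $1/2$.

Second, let $S_Y=S_X$ and $R_c=0$. By \eqref{eqn:r3}, $D_0(R,0,0)=2\sigma_X^2-4Rd_\infty+o(R)$, where
\begin{align}
d_\infty=\tfrac12\left(1+b^2+\sqrt{(1+b^2)^2+4b^2}\right).
\end{align}
For comparison, let $(v_0,v_1)$ be a unit eigenvector of $\left[\begin{smallmatrix}1&b\\ b&0\end{smallmatrix}\right]$ with eigenvalue $\nu=(1+\sqrt{1+4b^2})/2$, and let $v=v_0+v_1z$. The tuple $(t|v|^2,\,t\nu v^2,\,t\nu^2|v|^2,\,0)$ shows that $D_0(R,0,\infty)\leq\sigma_X^2-2R\nu^2+o(R)$. Squaring shows that $b^2+\sqrt{1+4b^2}>\sqrt{(1+b^2)^2+4b^2}$, which is the inequality $\nu^2>d_\infty$. Thus, at low rates, perfect perception costs strictly more than a factor of two in distortion. That the factor of two can fail in sequential coding was observed for a fixed number of frames in \cite{salehkalaibar}.

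\section{Conclusion}
We determined the sequential rate-distortion-deception region for stationary Gaussian sources and targets with continuous positive definite spectra, for any delay and any rate of common randomness. The cost of operating in real time is that of the worst anticausal completion of the source. It is explicit for scalar Gauss-Markov sources with zero delay, and it can be nearly maximal even when offline deception is nearly free. The exact tradeoffs for a single stream at finite rate, and for finite-alphabet processes with memory, are not addressed here.

\appendices
\section{Proof of Lemma \ref{lem:closed}}\label{app:closed}
The tuple $(0,0,S_Y,S_Y)$ is feasible. At each frequency, \eqref{eqn:lmi} defines a closed convex set. On this set, the integrands in \eqref{eqn:c1}--\eqref{eqn:c3} are convex, lower semicontinuous and nonnegative; for \eqref{eqn:c3}, nonnegativity uses $N\preceq S$. Hence the feasible set is convex.

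The given tuples are bounded in $L^1$, and $G^{(j)}$ is bounded in $L^2$ because $GG^*\preceq S$. Pass to a subsequence along which $G^{(j)}$ converges weakly and $\int\tr S^{(j)}$ converges. By Koml\'os' theorem \cite{komlos}, a bounded sequence in $L^1$ has a subsequence whose arithmetic means converge almost everywhere to an integrable limit. Call this limit $(\Gamma,G,S,N)$. It is admissible. The means of $G^{(j)}$ converge both weakly and almost everywhere, so $G$ is the weak limit. By convexity, the means violate \eqref{eqn:c1}--\eqref{eqn:c3} by vanishing amounts. Fatou's lemma now gives feasibility and the bound on $\int\tr S$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $T_m(F)$ be the block Toeplitz matrix $[F_{s-t}]_{s,t=1}^m$. We use two classical facts about a spectrum $F$ that is bounded above and below by positive multiples of $I$ \cite{wiener,rozanov}.
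\begin{itemize}
\item[(F1)] $F=H^*H$, where $H$ and $H^{-1}$ are causal and bounded. If $F$ is a trigonometric polynomial, then $H$ is a polynomial.
\item[(F2)] The log-determinant of the one-step prediction error covariance decreases to $\int\ln\det F$ as the observed past grows. Hence $\frac1m\ln\det T_m(F)$ decreases to the same limit.
\end{itemize}

\subsection{Converse}
Fix $\epsilon\in(0,1)$ and a code with large $n$. The $o(\cdot)$ terms below refer to $n\to\infty$ and are uniform in $\ell$. We skip any step that concerns a dropped constraint. The distortion constraint gives $\sum_t\e|\hX_t|^2\leq n\ell E_0$, where $E_0=2(D+1)+2\int\tr S_X$.

\emph{Choice of a window.} By continuity of $S_Y$ and (F1), there is a causal polynomial $Q$, of degree at most some $p\geq1$, such that
\begin{align}
(1-\epsilon)S_Y^{-1}\preceq Q^*Q\preceq S_Y^{-1}.
\end{align}
Among the first $\sqrt n$ frames, some run of $p$ consecutive frames has expected energy at most $n\ell E_0/\lfloor\sqrt n/p\rfloor=\ell\,o(n)$. The same holds among the last $\sqrt n$ frames. Keep the frames from the start of the first run to the end of the second, and shift time so that they are $1,\ldots,m$. Then $m=n-o(n)$. This restriction does not increase the total distortion or the divergence.

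\emph{Second moments.} Let $\Omega$ consist of $U$ and all $n$ messages. Let $K$ be an independent uniform stream index, and let $w$ and $x$ be the vectors $W^m$ and $\hat X^m$ of stream $K$. Let $\bar w$ and $\bar x$ be their conditional means given $(\Omega,K)$. Define
\begin{align}
\mathsf{\Gamma}&=\e\,\bar w\bar w^T,&\mathsf{G}&=\e\,xw^T,\nonumber\\
\mathsf{S}&=\e\,xx^T,&\mathsf{N}&=\e(x-\bar x)(x-\bar x)^T.
\end{align}
Given $(\Omega,K)$, the vectors $x$ and $w$ are independent. Hence $\mathsf{G}=\e\,\bar x\bar w^T$, and the four matrices satisfy \eqref{eqn:lmi}. The matrix $\mathsf{G}$ is block lower triangular, because $\hX_t$ is independent of later innovations.

Since $U$ is independent of the source and Gaussians maximize entropy,
\begin{align}
n(R+\epsilon)\geq\tfrac1\ell I(\bW^m;\Omega)\geq-\tfrac12\ln\det(I-\mathsf{\Gamma}).\label{eqn:v1}
\end{align}
The normalized differential entropy $\eta=\frac1\ell h(\hX^m)$ satisfies
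\begin{align}
\eta&\leq\tfrac12\ln\det(2\pi e\,\mathsf{S}),\label{eqn:v2}\\
\eta&\leq\tfrac12\ln\det(2\pi e\,\mathsf{N})+n(R+R_c+2\epsilon),\label{eqn:v3}
\end{align}
where \eqref{eqn:v3} uses $h(\hX^m)\leq h(\hX^m|\Omega)+H(\Omega)$. The deception constraint gives
\begin{align}
n(P+\epsilon)\geq{}&\tfrac12\tr\left(T_m(S_Y)^{-1}\mathsf{S}\right)\nonumber\\
&+\tfrac12\ln\det\left(2\pi T_m(S_Y)\right)-\eta.\label{eqn:v4}
\end{align}

\emph{Passage to spectra.} To a matrix $\mathsf{F}$ with $m\times m$ blocks, associate the function
\begin{align}
F(z)=\frac1m\sum_{s,t}\mathsf{F}_{st}z^{s-t}=\mathsf{e}(z)^*\mathsf{F}\,\mathsf{e}(z),
\end{align}
where $\mathsf{e}(z)=m^{-1/2}[z^{-1}I,\ldots,z^{-m}I]^T$ is an isometry. This turns our four matrices into an admissible tuple $(\Gamma,G,S,N)$. The function $G$ is causal, because $\mathsf{G}$ is block lower triangular. For any $F'$,
\begin{align}
\tr\left(T_m(F')^T\mathsf{F}\right)=m\langle F',F\rangle.\label{eqn:trace}
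\end{align}
In particular, $\int\tr S\leq nE_0/m$. The $m$ block columns $\mathsf{e}(ze^{2\pi ik/m})$ form a unitary matrix. Applying Fischer's determinant inequality in this basis and averaging over $z$ gives, for $\mathsf{F}\succeq0$,
\begin{align}
\ln\det\mathsf{F}\leq m\int\ln\det F.\label{eqn:fischer}
\end{align}

It remains to handle two boundary effects. First, let $\mathsf{Q}$ map $x$ to the convolution outputs $(Q*x)_t$, $p<t\leq m$. Then
\begin{align}
\mathsf{Q}T_m(S_Y)\mathsf{Q}^T=T_{m-p}(QS_YQ^*)\preceq I,
\end{align}
and hence $\mathsf{Q}^T\mathsf{Q}\preceq T_m(S_Y)^{-1}$. Extend $x$ by zeros. The full convolution has energy $x^TT_m(Q^*Q)x$. The outputs omitted by $\mathsf{Q}$ depend only on the first and last $p$ samples, so their expected energy is $o(n)$. By \eqref{eqn:trace},
\begin{align}
\tr\left(T_m(S_Y)^{-1}\mathsf{S}\right)\geq(1-\epsilon)m\int\tr(S_Y^{-1}S)-o(n).\label{eqn:edge}
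\end{align}

Second, $X_{t-\Delta}$ differs from $(T_m(A_\Delta)w)_t$ by a term whose variance tends to zero as $t$ grows. By the Cauchy--Schwarz inequality and \eqref{eqn:trace},
\begin{align}
\sum_{t=1}^m\e\,x_t^TX_{t-\Delta}=m\langle A_\Delta,G\rangle+o(n).\label{eqn:cross}
\end{align}

Insert \eqref{eqn:fischer}, \eqref{eqn:edge} and (F2) into \eqref{eqn:v1}--\eqref{eqn:v4}. This shows that the tuple satisfies \eqref{eqn:c1}--\eqref{eqn:c3} up to $O(\epsilon)+o(1)$. By \eqref{eqn:cross}, its objective is at most $D+\epsilon+o(1)$. Let $\epsilon\to0$, with $n$ growing fast enough. Lemma~\ref{lem:closed} gives a feasible tuple with causal $G$ and objective at most $D$.

\subsection{Achievability}
\emph{Regularization.} Start from an optimal tuple and replace it by its Fej\'er means. This preserves \eqref{eqn:lmi} and causality. By concavity, it does not decrease the integrals of the log-determinants of $I-\Gamma$, $S$ and $N$. The linear terms converge as the order grows. Next, mix the result with a small multiple of $(I/2,0,I,I)$. By convexity, the objective and the constraints increase arbitrarily little.

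We may therefore assume that the four functions are trigonometric polynomials, with $0\prec\Gamma\prec I$ and $N\succ0$. All the integrals are now finite, so we may also assume that $P$ and $R_c$ are finite.

\emph{A causal test channel.} By (F1), write $\Gamma=H^*H$ and set $L=GH^{-1}$. Both $H$ and $L$ are causal and bounded. By \eqref{eqn:lmi}, $LL^*=G\Gamma^{-1}G^*\preceq S-N$. Thus
\begin{align}
I_0:=\frac12\int\ln\frac{\det S}{\det(S-LL^*)}\leq\kappa(S,N)-\kappa(S,S).\label{eqn:I0}
\end{align}
Fix $n$. For one stream, define
\begin{align}
V^n=T_n(H)W^n+\xi^n,\qquad \hat X^n=T_n(L)V^n+Z^n.\label{eqn:test}
\end{align}
Here $\xi^n$ and $Z^n$ are zero-mean Gaussian, independent of each other and of the source, with
\begin{align}
\cov(\xi^n)&=I-T_n(H)T_n(H)^T\succeq T_n(I-HH^*),\\
\cov(Z^n)&=T_n(S)-T_n(L)T_n(L)^T\succeq T_n(N).
\end{align}
Then $V^n$ is white, $\cov(\hat X^n)=T_n(S)$, and $\e\,\hat X^n(W^n)^T=T_n(G)$. As $n\to\infty$, the distortion of \eqref{eqn:test} tends to the objective in \eqref{eqn:program}. By (F2) and $T_n(S_Y)^{-1}\preceq T_n(S_Y^{-1})$,
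\begin{align}
D_{KL}(P_{\hat X^n}\|P_{Y^n})\leq n\kappa(S,S)+o(n).\label{eqn:klG}
\end{align}

The test channel obeys two bounds at every $t\leq n$. Schur complements are monotone, so (F2) gives
\begin{align}
I(V_t;W^t,V^{t-1})&=-\tfrac12\ln\det\cov(\xi_t|\xi^{t-1})\nonumber\\
&\leq-\tfrac12\int\ln\det(I-HH^*)\leq R.\label{eqn:rt}
\end{align}
Next, $(V^n,\hat X^n)$ has the law of a segment of a stationary pair with spectra $I$ and $S$ and cross spectrum $L$. In that pair, the error in estimating $V$ from all of $\hat X$ has spectrum $I-L^*S^{-1}L$. Hence, by (F2),
\begin{align}
I(V^t;\hat X^n)\leq-\tfrac12\ln\det T_t(I-L^*S^{-1}L)\leq tI_0.\label{eqn:It}
\end{align}

\emph{The code.} We use a sequential form of the likelihood encoder and of soft covering \cite{cuff,song}. From now on, $n$ is fixed and $\ell\to\infty$. Densities $p(\cdot)$ refer to $\ell$ independent copies of \eqref{eqn:test}. Let
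\begin{align}
\mu=\lceil e^{\ell(R+\epsilon/2)}\rceil,\qquad q=\lceil e^{n\ell R_c}\rceil,
\end{align}
and let $U$ be uniform on $q$ values. The codebook $\mathcal{C}$ contains an independent standard Gaussian frame $\bV_t(u,j^t)$ for every $u$, every $t\leq n$ and every $j^t\in\{1,\ldots,\mu\}^t$. Write $\bV_t=\bV_t(U,J^t)$ for the selected codewords. At time $t$, the encoder picks $J_t=j$ with probability proportional to
\begin{align}
\lambda_t(j)=\frac{p\left(\bV_t(U,J^{t-1},j)\mid\bW^t,\bV^{t-1}\right)}{p\left(\bV_t(U,J^{t-1},j)\right)}.
\end{align}
The decoder draws $\mathbf{Z}^n$ privately and outputs $\hX_t=\sum_{k=0}^{t-1}L_k\bV_{t-k}+\mathbf{Z}_t$. Both operations are causal. Call the resulting joint law $\mathbb{P}$.

\emph{An ideal law.} Under $\tilde{\mathbb{P}}$, let $\Omega=(U,J^n)$ be uniform and independent of $\mathcal{C}$, and draw $\bW^n$ from $p(\cdot|\bV^n)$. The earlier innovations and the decoder are unchanged. Then $(\bW^n,\bV^n,\hX^n)$ has exactly the law of $\ell$ copies of \eqref{eqn:test}. Since the test channel is causal and $V^n$ is white, $p(\bW^n|\bV^n)/p(\bW^n)=\prod_t\lambda_t(J_t)$. Therefore,
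\begin{align}
\frac{d\tilde{\mathbb{P}}}{d\mathbb{P}}=\prod_{t=1}^n\frac1\mu\sum_{j=1}^\mu\lambda_t(j).
\end{align}
Under $\tilde{\mathbb{P}}$, given $(\Omega,\bW^n,\bV^n)$, each $\lambda_t(j)$ with $j\neq J_t$ has mean one. Jensen's inequality gives
\begin{align}
D_{KL}(\tilde{\mathbb{P}}\|\mathbb{P})\leq\sum_{t=1}^n\tilde\e\ln\left(1+\lambda_t(J_t)/\mu\right).
\end{align}
By \eqref{eqn:rt}, $\ln\lambda_t(J_t)$ is a sum of $\ell$ i.i.d.\ terms with mean at most $R$. These terms are quadratic in Gaussian variables, so they have finite exponential moments near zero. Using $\ln(1+x)\leq x^\tau/\tau$ with small $\tau>0$, the right side tends to zero. Hence the total variation distance $\delta_\ell$ between the two laws tends to zero.

\emph{Deception under the ideal law.} Condition on $(\Omega,\bV^n,\hX^n)$. A path of the codebook that shares exactly $t$ codewords with the selected path has expected likelihood $p(\hX^n|\bV^t)$. For $t\geq1$, such paths make up a fraction at most $1/(q\mu^t)$ of all paths. Let $\imath_t=\ln[p(\hX^n|\bV^t)/p(\hX^n)]$. Its variance is $O(\ell)$, and its mean is at most $\ell tI_0$ by \eqref{eqn:It}. By Jensen's inequality,
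\begin{align}
\tilde I(\mathcal{C};\hX^n)&\leq\tilde\e\ln\Big(1+\sum_{t=1}^n\frac{e^{\imath_t}}{q\mu^t}\Big)\nonumber\\
&\leq\ell\max_{t\leq n}\,[t(I_0-R)-nR_c]^++O(\sqrt\ell)\nonumber\\
&= n\ell\,[I_0-R-R_c]^++O(\sqrt\ell).\label{eqn:cover}
\end{align}
The average over $\mathcal{C}$ of $D_{KL}(\tilde P_{\hX^n|\mathcal{C}}\|P_{\mathbf{Y}^n})$ equals $\tilde I(\mathcal{C};\hX^n)$ plus $\ell$ times the left side of \eqref{eqn:klG}. By \eqref{eqn:c2}, \eqref{eqn:c3} and \eqref{eqn:I0},
\begin{align}
\kappa(S,S)+[I_0-R-R_c]^+\leq P.
\end{align}
Thus, for large $n$ and then large $\ell$, the ideal law meets the distortion and deception constraints within $\epsilon/2$, on average over $\mathcal{C}$.

\emph{Return to the actual law.} Under either law, the average divergence equals
\begin{align}
\e[-\ln p_{\mathbf{Y}^n}(\hX^n)]-h(\mathbf{Z}^n)-H(\Omega|\mathcal{C})+H(\Omega|\mathcal{C},\hX^n).\label{eqn:split}
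\end{align}
Under $\mathbb{P}$, $|\bV_t|^2$ is at most the maximum of $\mu=e^{O(\ell)}$ chi-square variables with $\ell M$ degrees of freedom. Hence, under both laws, the total distortion and the first integrand in \eqref{eqn:split} have second moments $O(\ell^2)$. By the Cauchy--Schwarz inequality, their means under the two laws differ by $O(\ell\sqrt{\delta_\ell})$.

Each conditional entropy of $\Omega$ changes by at most $\delta_\ell\ln(q\mu^n)+\ln2$. To see this, write the two laws as mixtures with a common component of weight $1-\delta_\ell$, and condition on the mixture indicator. All these differences are $o(\ell)$. Hence $\mathbb{P}$ meets both constraints within $\epsilon$, on average over $\mathcal{C}$.

Finally, by Carath\'eodory's theorem, some mixture of at most three codebooks has the same two averages. We include the choice among them in $U$. This adds at most $\ln3$ to $\ln|\mathcal{U}|$ and, by convexity, does not increase the divergence. Therefore, $(R,R_c,D,P)$ is achievable.

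\section{Proof of Theorem \ref{thm:dual}}\label{app:dual}
For $G\in L^2$, let $\Phi(G)$ be the infimum of $\int\tr S$ over feasible tuples containing $G$, with $\Phi(G)=\infty$ if there are none. By Lemma~\ref{lem:closed}, $\Phi$ is proper, convex and lower semicontinuous,so it equals its biconjugate. Since $\Phi(G)\geq\|G\|^2$ and $\Phi(0)\leq\int\tr S_Y$, the convex conjugate $\Phi^\star$ satisfies
\begin{align}
-\int\tr S_Y\leq\Phi^\star(2F)\leq\|F\|^2.
\end{align}
It is therefore finite and continuous on $L^2$. Apply Fenchel--Rockafellar duality \cite{brezis} to $\Phi^\star$ and the indicator function of the affine set $2A_\Delta+H^2_\perp$. This gives
\begin{align}
\inf_{h\in H^2_\perp}\Phi^\star(2A_\Delta+2h)=\max_{G\in H^2}\left\{2\langle A_\Delta,G\rangle-\Phi(G)\right\}.
\end{align}
The right side is $\|A\|^2-D_\Delta(R,R_c,P)$. On the left side, $\Phi^\star(2F)=\|F\|^2-\Doff[F]$ and $\|A_\Delta+h\|^2=\|A\|^2+\|h\|^2$. Rearranging gives \eqref{eqn:dual}.

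\end{document}
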